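# K-means Needs Nearly Quadratically Many Samples to Recover the ICA Filters of Laplace Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinnikov & Shalev-Shwartz (2014) proposed solving Independent Component Analysis (ICA) by clustering whitened data, and asked how the convergence of this method compares with that of standard ones. We determine its sample complexity for $d\to\infty$ exactly whitened Laplace sources. Globally optimized K-means with $2d$ centroids, and its cosine variant, recover almost all filters from $m$ samples if and only if $m\gg d^2/\ln^2 d$. Maximum likelihood needs only $m\gg d$. Our lower bound holds for every algorithm that forms disjoint clusters and places each centroid in the span of its cluster, and it has an explicit constant. When $m\sim\lambda d^2/\ln^2d$, no $d$ such centroids have a mean squared cosine to their nearest filters above $\lambda/(\lambda+2)+o(1)$, and the optimum of cosine-K-means attains this value.

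We also find two phase transitions at smaller sample sizes. At $m\sim\frac{729}{64}d^2/\ln^3d$, the accuracy of optimal cosine-K-means jumps from a vanishing fraction of our bound to $64/81$ of it. Standard K-means has its transition at $m\sim8d^2/\ln^3d$. At larger constant multiples of this size, the surplus points gather in $o(d)$ clusters, and only $o(d)$ centroids carry a source at leading order.

## 1. Introduction

K-means applied to whitened image patches learns features that resemble ICA filters (Coates et al., 2011). Vinnikov & Shalev-Shwartz (2014) explained this through a family of clustering algorithms that they call "RISS". These are the algorithms that commute with rotations and whose centroids converge to the coordinate axes on Laplace data. They showed that every such algorithm solves ICA after whitening, and proved that cosine-K-means belongs to the family when $d=2$. Their results concern a fixed dimension and an unlimited sample. They left open the rates of convergence and the comparison with other ICA methods.

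Much is now known about the other methods. Auddy & Yuan (2023) showed, under moment and kurtosis assumptions, that order $d$ samples are necessary and sufficient for ICA. They also showed that maximizing the sample kurtosis requires order $d^2$ samples, and that low-degree polynomial estimators require $d^2$ up to logarithmic factors. These results do not settle the matter for ideal K-means, which has no computational constraint and does not use fourth powers. Schnass (2015) studied a family of objectives that contains the cosine one. For a square dictionary, she found a *local* optimum near the truth with order $d^4$ samples, assuming a fixed gap between the largest coefficients. Laplace sources have no such gap.

High-dimensional clustering has mostly been analyzed for Gaussian mixtures. That work includes phase transitions (Lesieur et al., 2016; Banks et al., 2018), guarantees for exact K-means (Even et al., 2024), and failures of Lloyd's iteration (Lederman et al., 2026). The ICA distribution has no planted clusters, and our lower bound holds even if an oracle chooses the partition.

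We first prove a lower bound for general clustering algorithms and general sources with bounded fourth moments. We then show that it is sharp for Laplace sources by analyzing the global optima of both K-means objectives. The main difficulty is that an optimal partition uses its freedom to fit noise as well as signal. We compute this tradeoff to leading order, and the two phase transitions follow from it.

## 2. Background and Basic Definitions

### 2.1. Independent Component Analysis

We observe $m$ independent copies of $As$, where $A$ is invertible and $s\in\mathbb R^d$ has independent coordinates. Exact whitening turns $A$ into an orthogonal matrix. All the objectives and constraints below commute with rotations and scalings. We may therefore take the data to be the sources $s_1,\dots,s_m$ themselves, and the filters to be $\pm e_1,\dots,\pm e_d$.

Except in Theorem 1, the coordinates $s_{ij}$ are *Laplace*, with density $\frac12e^{-|x|}$ and variance 2.

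The *accuracy* of unit vectors $c_1,\dots,c_k$ is their mean squared cosine to the nearest filter:
$$\mathrm{acc}=\frac1k\sum_{a=1}^k\|c_a\|_\infty^2 .$$
An algorithm *recovers the filters* if its $2d$ normalized outputs can be matched bijectively to $\{\pm e_j\}$ so that the mean squared distance tends to zero in probability. Recovery implies $\mathrm{acc}\to1$.

### 2.2. K-means

*Standard K-means* minimizes $\sum_i\min_a\|s_i-c_a\|^2$ over $2d$ centroids. *Cosine-K-means* maximizes $\sum_i\max_a|\langle s_i,c_a\rangle|$ over $d$ unit vectors, and outputs them together with their negatives. Like Vinnikov & Shalev-Shwartz, we study the *ideal* algorithms, which return a global optimum. We assume $m\ge2d$ for these algorithms.

### 2.3. Additional Notation

We write $\|\cdot\|$ for the Euclidean norm, and set
$$L=\ln d,\qquad M_i=\|s_i\|_\infty,\qquad \lambda=\frac{mL^2}{d^2},\qquad \kappa_d=\frac{mL^3}{d^2},\qquad q=\frac{2d^2}{m}.$$
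For Laplace sources, $\mu=\mathbb EM_i=\sum_{j\le d}1/j=L+O(1)$, and each fixed moment of $M_i-L$ is bounded.

Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. Terms written $o(1)$ are uniform over the clusters under discussion. The symbols $c,C$ denote positive constants.

## 3. Signal and Noise in a Cluster

We first express both objectives through partitions. A *signed cluster* is a nonempty set $I\subseteq[m]$ together with signs $\epsilon_i=\pm1$. Its mean, *relative size* and *strength* are
$$z=\frac1{|I|}\sum_{i\in I}\epsilon_is_i,\qquad x=\frac{|I|}{m/d},\qquad t=\frac{\|z\|_\infty}{L}.$$
For a partition into signed clusters, let
$$\Phi=\frac1d\sum_ax_a\|z_a\|,\qquad G=\frac1d\sum_ax_a\|z_a\|^2 .$$
The weights $x_a/d$ sum to one, so $G\ge\Phi^2$.

Optimizing the centroids for a fixed partition shows that:

- Standard K-means maximizes $G$ over partitions into $k=2d$ clusters with all signs positive.
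- Cosine-K-means maximizes $\Phi$ over partitions into $k=d$ signed clusters.

In both cases the normalized centroids are $z_a/\|z_a\|$. Almost surely, splitting a point off a cluster strictly increases both objectives, so an optimum uses all $k$ clusters.

The following heuristic explains our results. A signed cluster of $m/d$ random points has $\|z\|^2\approx q$ from noise alone. Choosing the points gives about $L$ nats of freedom per point. Spending a fraction $t$ of this freedom on one coordinate raises that coordinate to $tL$. The rest can be spent on choosing points whose noise is aligned. When $\kappa_d\to\kappa$, the total gain in $\|z\|^2$ is $L^2\psi_\kappa(t)$, where
$$\psi_\kappa(t)=t^2+4\sqrt{(1-t)/\kappa},\qquad 0\le t\le1 .$$

We will need the maximizer of this function. We have $\psi_\kappa'(t)>0$ exactly when $\kappa t^2(1-t)>1$. Moreover,
$$\psi_\kappa(1-\rho^2)-\psi_\kappa(0)=(1-\rho)\left[(1-\rho)(1+\rho)^2-4/\sqrt\kappa\right],$$
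and the maximum of $(1-\rho)(1+\rho)^2$ on $[0,1]$ is $32/27$, attained at $\rho=1/3$. Hence, for $\kappa\ne729/64$, the unique maximizer is
$$t(\kappa)=\begin{cases}0,&\kappa<729/64,\\ \text{the root of }\kappa t^2(1-t)=1\text{ in }(8/9,1),&729/64<\kappa<\infty,\\ 1,&\kappa=\infty.\end{cases}$$

## 4. Main results

### 4.1. A lower bound for general clustering algorithms

Suppose that each centroid is a function of the points in its own cluster, and that this function commutes with orthogonal maps. Then the centroid is fixed by the reflection in the span of those points, so it lies in that span. Means, geometric medians, medoids and leading singular vectors all lie in the span. So do the centroids of nonempty clusters after any step of Lloyd's algorithm, from any initialization.

**Theorem 1.** *Let the sources be independent and centered, with unit variances and fourth moments at most a constant $C_4$. Let $\ell^2\ge\mathbb E\|s\|_\infty^2$ with $\ell^2/L\to\infty$, and let $d\le m\le d^3$. Whp, for every $k$, all disjoint sets $I_1,\dots,I_k\subseteq[m]$, and all unit vectors $c_a\in\mathrm{span}\{s_i:i\in I_a\}$,*
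$$\mathrm{acc}\le(1+o(1))\,\frac{m\ell^2}{m\ell^2+kd}.$$
*For Laplace sources this gives $\mathrm{acc}\le(1+o(1))\,\lambda/(\lambda+2k/d)$.*

The sets need not cover the sample. If an algorithm produces many clusters, the theorem applies to its best $d$.

*Proof.* We may assume $\ell^2\le d$. Put $\varepsilon=(L/\ell^2)^{1/8}$ and $n_0=\varepsilon^4d/L$. We begin with the standard net argument for restricted isometries (Baraniuk et al., 2008).

Fix a set $I$ with $|I|\le n_0$, a unit vector $\alpha\in\mathbb R^I$ and a coordinate $j$. The variables $X_l=\sum_{i\in I}\alpha_is_{il}$ are independent, with $\mathbb EX_l^2=1$ and $\mathbb EX_l^4\le C_4+3$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\mathbb P\Big(\sum_{l\ne j}X_l^2\le(1-\varepsilon)(d-1)\Big)\le e^{-c\varepsilon^2d}.$$
Take a union bound over $j$, $I$ and a $d^{-3}$-net of vectors $\alpha$. There are $d\,e^{O(\varepsilon^4d)}$ events, and $\varepsilon^2d\ge d^{3/4}$. The data matrix has Frobenius norm at most $d^3$ whp, so the estimate extends from the net. Thus whp
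$$\sum_{l\neq j}X_l^2\ge(1-o(1))d\qquad\text{for all such }I,\alpha,j.$$

Let $Q_I=\sum_{i\in I}(M_i^2+\varepsilon\ell^2)$. Cauchy–Schwarz gives $X_j^2\le Q_I$. Every unit vector $c$ in the span of the points in $I$ therefore satisfies
$$\|c\|_\infty^2\le(1+o(1))\frac{Q_I}{Q_I+d}.\tag{1}$$
If $|I|>n_0$, then $Q_I\ge\varepsilon^{-3}d$, so (1) holds for these sets too.

Since $\mathrm{Var}\sum_iM_i^2\le C_4md=o(m^2\ell^4)$, whp $\sum_aQ_{I_a}\le(1+o(1))m\ell^2$. Averaging (1) and applying Jensen's inequality proves the bound. For Laplace sources rescaled to unit variance, take $\ell^2=(1+o(1))L^2/2$. □

The bound is a cost of clustering. It does not apply to the whole RISS family, which also contains the maximum likelihood estimator. For comparison we record the following elementary fact, which is in the spirit of the linear bound of Auddy & Yuan (2023).

**Proposition 1.** *For Laplace sources, the rows of an orthogonal matrix $W$ minimizing $\sum_i\|Ws_i\|_1$ satisfy $\mathbb E[1-\mathrm{acc}]\le C\sqrt{d/m}$. Together with their negatives, they recover the filters whenever $m/d\to\infty$.*

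### 4.2. The ideal K-means algorithms

The next three theorems concern Laplace sources. The first shows that the constant in Theorem 1 cannot be improved.

**Theorem 2.** *Suppose that $\lambda$ is bounded and $\kappa_d\to\kappa\in(0,\infty]$, with $\kappa\ne729/64$. Whp, all but $o(d)$ clusters of ideal cosine-K-means have strength $t(\kappa)+o(1)$, and*
$$\mathrm{acc}=\big(t(\kappa)^2+o(1)\big)\frac{\lambda}{\lambda+2}.$$

Thus, for $d^2/L^3\ll m=O(d^2/L^2)$, cosine-K-means is asymptotically as accurate as any choice of $d$ disjoint clusters and centroids in their spans. When $\kappa$ is finite, the accuracy tends to zero. Its ratio to the bound of Theorem 1 jumps from $0$ to $64/81$ at $\kappa=729/64$.

Standard K-means behaves differently on this scale.

**Theorem 3.** *Suppose $\kappa_d\to\kappa\in(0,\infty)$, and fix $\varepsilon\in(0,1/2)$. Whp the following hold for ideal standard K-means.*

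1. *All but $o(d)$ clusters have strength below $\varepsilon$.*
2. *The clusters of strength below $\varepsilon$ hold a fraction $\min\{1,8/\kappa\}+o(1)$ of the points.*
3. *The clusters of strength above $1-\varepsilon$ hold a fraction $(1-8/\kappa)_++o(1)$ of the points.*

The threshold for recovery is nevertheless the same for the two algorithms.

**Theorem 4.** *Each of ideal standard K-means and ideal cosine-K-means recovers the filters if and only if $mL^2/d^2\to\infty$.*

## 5. Proofs of Theorems 2–4

Throughout this section the sources are Laplace and $m\ge cd^2/L^3$, so that $q=O(L^3)$. We state four lemmas, which are proved in the appendix.

### 5.1. Main lemmas

Put $\delta=L^{-1/8}$ and $\tau=L^{1/4}$. Write $z=z^\flat+z^\sharp$, where $z^\sharp$ keeps the coordinates of absolute value greater than $\tau$. The first lemma bounds the two parts jointly.

**Lemma 1.** *Let $z$ be the mean of $r\ge\sqrt d$ independent Laplace vectors of dimension at most $d$. For $0\le\theta\le L^{-1/2}$ and $B>0$, with probability at least $1-2e^{-rB}$,*
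$$\theta\big(\|z^\flat\|^2-2d/r\big)+(1-\delta)\|z^\sharp\|_1\le(4+o(1))\,\theta^2d/r+B .$$
*The $o(1)$ term depends only on $d$.*

Call a cluster *regular* if $x\ge L^{-8}$. In a partition into at most $2d$ clusters, the irregular clusters hold at most a fraction $2L^{-8}$ of the points.

**Lemma 2.** *Whp the following hold for all signed clusters.*

*(a) For a regular cluster there is $b\in[0,1]$ with $t\le b+o(1)$ such that, for all $w\in[1/L,\sqrt L]$,*
$$\|z\|^2\le\frac qx+(1+o(1))\left[L^2\Big(tb+\frac{1-b}{w}\Big)+\frac{2wq}{xL}\right].$$

*(b) For an irregular cluster, $x\|z\|^2\le q+o(1)$.*

We use two consequences. Taking $w=\sqrt L$ gives, for regular clusters,
$$\|z\|^2\le(1+o(1))(q/x+L^2).\tag{2}$$
Next, let $w$ be the point of $[1/L,\sqrt L]$ nearest to $\frac12\sqrt{\kappa_dx(1-b)}$. Since $q=2L^3/\kappa_d$, the square bracket in (a) is at most
$$L^2\left(tb+4\sqrt{\frac{1-b}{\kappa_dx}}+\frac4{\kappa_dxL}+\frac1{\sqrt L}\right).$$
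Set $b=0$ for irregular clusters, multiply by $x/d$ and sum. Every partition into $k\le2d$ clusters then satisfies
$$G\le\frac{qk}d+\frac{L^2}{d}\sum_a\left[x_at_ab_a+4\sqrt{x_a(1-b_a)/\kappa_d}\right]+o(L^2).\tag{3}$$

The remaining lemmas construct good partitions. The *natural partition* groups the points by their largest coordinate in absolute value. For $k=2d$, it also separates the two signs of that coordinate. For $k=d$, it uses that sign as $\epsilon_i$.

**Lemma 3.** *For $k\in\{d,2d\}$, whp all natural clusters have size $(1+o(1))m/k$, and the natural partition has $\Phi^2\ge qk/d+\mu^2-o(1)$.*

**Lemma 4.** *Fix $y>0$ and $t\in[0,1)$, and suppose $m/k=(y+o(1))d/L^3$. Assume $k=d$ if $t>0$, and $d\le k\le2d$ if $t=0$. Whp there is a partition into $k$ signed clusters with*
$$\Phi^2\ge 2dk/m+(\psi_y(t)-o(1))L^2 .$$
*If $t=0$, all signs can be taken positive.*

### 5.2. Proof of Theorem 2

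Let $\psi^*=\max\psi_\kappa\ge1$, and let $\mathrm{avg}$ denote the average over the $d$ optimal clusters. Lemma 4 for finite $\kappa$, or Lemma 3 for $\kappa=\infty$, gives
$$G\ge\Phi^2\ge q+(\psi^*-o(1))L^2.\tag{4}$$

*The clusters are balanced.* Let $g(x)=\sqrt{x+\lambda x^2/2}$. Since $q=2L^2/\lambda\to\infty$, Lemma 2(b) shows that (2) holds for irregular clusters as well. Hence
$$x_a\|z_a\|\le(1+o(1))\sqrt q\,g(x_a),\qquad \mathrm{avg}\;x_a\|z_a\|\ge(1-o(1))\sqrt q\,g(1).\tag{5}$$
We have $g''=-1/(4g^3)$, and $\lambda$ is bounded. Therefore
$$g(1)+g'(1)(x-1)-g(x)\ge c\min\{|x-1|,|x-1|^2\}.$$
As $\mathrm{avg}\,x_a=1$, it follows that $\mathrm{avg}\,|x_a-1|=o(1)$. Returning to (5), all but $o(d)$ clusters satisfy
$$x_a=1+o(1),\qquad\|z_a\|^2=(1+o(1))(q+L^2).\tag{6}$$

*The strengths.* Combining (3), (4) and the balance of the clusters gives
$$\mathrm{avg}\,\big[\psi_\kappa(b_a)-b_a(b_a-t_a)\big]\ge\psi^*-o(1).$$
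Regular clusters have $t_a\le b_a+o(1)$, and $\psi_\kappa$ has a unique maximizer. So all but $o(d)$ clusters have $b_a=t(\kappa)+o(1)$ and $b_a(b_a-t_a)=o(1)$. Their strength is $t(\kappa)+o(1)$. When $t(\kappa)=0$, this last step follows from $t_a\le b_a+o(1)$.

*The accuracy.* A cluster that has this strength and satisfies (6) has
$$\|c_a\|_\infty^2=\frac{t_a^2L^2}{\|z_a\|^2}=(t(\kappa)^2+o(1))\frac{\lambda}{\lambda+2}.$$
The other clusters hold $o(m)$ points, and whp every $M_i$ is at most $4L$. By (1), they contribute $o(mL^2/d)=o(d\lambda)$ to $\sum_a\|c_a\|_\infty^2$. □

### 5.3. Proof of Theorem 3

Let $P=\min\{4,\kappa/2\}$. We first show that the optimum satisfies
$$G\ge2q+\frac2\kappa\Big(\frac\kappa2-P+4\sqrt P\Big)L^2-o(L^2).\tag{7}$$
If $\kappa\le8$, this is Lemma 4 with $t=0$, $k=2d$ and $y=P$.

If $\kappa>8$, let $k_2=\lceil d/L^2\rceil$ and $m_1=\lfloor8m/\kappa\rfloor$. Apply Lemma 4 with $t=0$ and $y=4$ to the first $m_1$ points, using $2d-k_2$ clusters. These clusters contribute at least $2d(2d-k_2)+(2-o(1))m_1L^2$ to $mG$. Assign each remaining point to one of $k_2$ further clusters according to $\arg\max_{j\le k_2}s_{ij}$. The average of these maxima is $(1+o(1))L$ whp. By Cauchy–Schwarz, the further clusters contribute at least $(1-o(1))(m-m_1)L^2$. This proves (7).

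Now let $\mathrm{avg}$ run over the $2d$ optimal clusters, so that $\mathrm{avg}\,x_a=1/2$. Put $p_a=\kappa x_a(1-b_a)$. Inequality (3) becomes
$$G\le2q+\frac2\kappa\Big(\frac\kappa2+\mathrm{avg}\big[4\sqrt{p_a}-p_a-\kappa x_ab_a(1-t_a)\big]\Big)L^2+o(L^2).$$
We use the identity
$$4\sqrt p-p=4\sqrt P-P+\Big(\frac2{\sqrt P}-1\Big)(p-P)-\frac2{\sqrt P}\big(\sqrt p-\sqrt P\big)^2 .$$
The term linear in $p-P$ has nonpositive average. Indeed, either $P=4$, or $P<4$ and $\mathrm{avg}\,p_a\le\kappa/2=P$. Regular clusters have $t_a\le1+o(1)$, so comparison with (7) gives
$$\mathrm{avg}\,(\sqrt{p_a}-\sqrt P)^2=o(1),\qquad \mathrm{avg}\,x_ab_a|1-t_a|=o(1).\tag{8}$$

Combine the second estimate with $t_a\le b_a+o(1)$. All but $o(m)$ points lie in regular clusters of one of two types: $(b_a,t_a)=(0,0)+o(1)$ or $(b_a,t_a)=(1,1)+o(1)$. By the first estimate, $\sum_ax_ab_a/d=1-2P/\kappa+o(1)$. This proves parts 2 and 3.

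Finally, all but $o(d)$ clusters have $p_a=P+o(1)$, and hence $x_a\ge c$. Among these, the clusters of neither type number $o(d)$, because they hold $o(m)$ points. The clusters of the second type have $x_a=p_a/(\kappa(1-b_a))\to\infty$, so they also number $o(d)$. This proves part 1. □

### 5.4. Proof of Theorem 4

Necessity follows from Theorem 1, applied along any subsequence on which $\lambda$ is bounded.

Assume $\lambda\to\infty$, so that $q=o(L^2)$. Missing half of the filters would cost only order $L$ in $G$. We therefore need a finer estimate than (3). Fix a small $\eta>0$.

*A conditional union bound.* Consider a regular signed cluster $I$ of size $r$ and a vector $e=\pm e_j$. Put
$$y_i=\epsilon_i\langle s_i,e\rangle,\qquad B=3+\ln_+(1/x)+\frac2r\sum_{i\in I}(L-y_i)_+ .$$
Condition on coordinate $j$ of the data. Apply Lemma 1 to the other coordinates, with this $B$ and with $\theta\in\{0,1/(\eta L)\}$.

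Direct integration gives $\mathbb Ee^{-2(L-y_i)_+}\le1/d$, and $x/d=r/m$. The unconditional failure probability is thus at most $4(r/m)^r\exp(-3r)$. There are at most $(2m/r)^r\exp(r)$ signed clusters of size $r$. Summing over these, over $r\ge\sqrt d$ and over the $2d$ choices of $e$ gives $o(1)$.

For each cluster, now take $e$ to be its *leading direction*, defined by $\langle z,e\rangle=tL$. The two values of $\theta$ bound $z^\sharp$ and $z^\flat$ off this direction. Whp every regular cluster satisfies
$$R:=\|z\|^2-q/x\le t^2L^2+4B^2+\eta LB+O_\eta\big(q/(xL)\big).\tag{9}$$

*A bound for each cluster.* Let $u$ and $\Delta\ge0$ be the means of $M_i-L$ and $M_i-y_i$ over the cluster. Let
$$F=3+\ln_+(1/x)+\frac2r\sum_{i\in I}|M_i-L| .$$
Then $tL=L+u-\Delta$, $|u|\le F$ and $B\le2\Delta+F$. We claim that every regular cluster satisfies
$$R\le L^2+2Lu-\tfrac14L\Delta+\eta LF+O_\eta\big(F^2+q/(xL)\big).\tag{10}$$

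If $t>1-\eta$, then $\Delta\le\eta L+F$, which implies $\Delta^2\le2\eta L\Delta+F^2$. Expanding (9) gives (10) with the coefficient $2-C\eta$ in place of $1/4$. This is stronger when $\eta$ is small.

If $t\le1-\eta$, use Lemma 2(a) with $w=4/\eta$. Up to $O_\eta(q/(xL))$, it gives
$$R\le(t+\eta/2)L^2\le L^2-\tfrac14L(\Delta-u)-\tfrac14\eta L^2 .$$
Since $\frac74L|u|\le\frac14\eta L^2+O_\eta(u^2)$, we again obtain (10).

*Averaging.* Average (10) over the optimal partition with weights $x_a/d$. Whp the weighted mean of $F^2$ is $O(1)$. This follows from Jensen's inequality, the bound $\sum_i(M_i-L)^2=O(m)$, and the boundedness of $x\ln_+^2(1/x)$. The weighted mean of $q/(xL)$ is at most $2q/L=o(L)$. The weighted mean of $u$ is $\mu-L+o(1)$.

Irregular clusters contribute at most $o(1)$ to the mean of $R$, by Lemma 2(b). They contribute $o(1)$ to the mean of $|L^2+2Lu-L\Delta/4|$, because their total weight is at most $2L^{-8}$ and $\Delta\le L+F$. Writing $\bar\Delta$ for the weighted mean of $\Delta$, we get
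$$G-qk/d\le L^2+2L(\mu-L)-\tfrac14L\bar\Delta+C\eta L+o(L),$$
with $C$ independent of $\eta$. For either algorithm, Lemma 3 and $G\ge\Phi^2$ give
$$G-qk/d\ge\mu^2-o(1)\ge L^2+2L(\mu-L)-o(1).$$
Since $\eta$ can be taken arbitrarily small, $\bar\Delta=o(1)$.

*Matching centroids to filters.* Call point $i$ *correct* if $y_i=M_i$. For any other point, $M_i-y_i$ is at least the gap between the two largest values of $|s_{ij}|$. These gaps are independent standard exponential variables. So $\bar\Delta=o(1)$ implies that all but $o(m)$ points are correct.

The leading direction of an optimal cluster names one of the $k$ natural clusters. A correct point belongs to the natural cluster so named. Hence all but $o(d)$ natural clusters are named and have at least half of their points correct. There are only $k$ optimal clusters, so all but $o(d)$ natural clusters are named exactly once, by a cluster with $x\ge1/5$.

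The weighted means of $\Delta$ and $|u|$ are $O(1)$, so all but $o(d)$ of these clusters have $t=1+o(1)$. By (2), they also have $\|z\|\le(1+o(1))L$. Their normalized centroids are therefore within $o(1)$ of their leading directions, and these directions name distinct natural clusters. Match the remaining $o(d)$ outputs arbitrarily. □

## 6. Interpreting the results of (Vinnikov & Shalev-Shwartz, 2014)

Vinnikov & Shalev-Shwartz report successful experiments with logistic, hyperbolic secant and Student sources. Theorem 1 applies to the first two with $\ell=O(L)$, so recovery requires at least order $d^2/L^2$ samples. For Student sources with $\nu>4$ degrees of freedom, we may take $\ell^2=O(d^{2/\nu})$, and the requirement is order $d^{2-2/\nu}$. In general $\mathbb E\|s\|_\infty^2\le\sqrt{C_4d}$. No source law with bounded kurtosis therefore lets these clustering algorithms recover the filters from $o(d^{3/2})$ samples.

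They also observe noisy filters, and reduce their number by a better initialization. Theorem 3 identifies another possible cause of such filters. When $m$ is of order $d^2/L^3$, the global optimum itself gives almost all centroids vanishing strength.

## 7. Discussion and Open Problems

For Laplace sources, solving ICA by disjoint clusters requires a factor of order at least $d/\ln^2d$ more samples than maximum likelihood. Better initialization or optimization cannot remove this factor. An algorithm that avoids it must let a centroid leave the span of its own cluster, for example through soft assignments or joint orthogonalization.

Several questions remain. Our error terms decay slowly, so the transition points should not be read as predictions for small $d$. We do not determine the order of the accuracy when $\kappa<729/64$, or the behavior at that critical value. For fixed $\lambda$, we do not know how many distinct filters the cosine centroids approximate, or the limiting accuracy of standard K-means. Finally, Theorem 4 concerns almost all filters and the global optimum. We have not shown that Lloyd's algorithm succeeds at the same sample size.

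## A. Deferred proofs

We use two standard facts.

- A Laplace variable has the law of $\sqrt V g$, where $g$ is standard Gaussian and $V$ is an independent exponential variable of mean 2 (Andrews & Mallows, 1974).
- A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\Lambda^2)}$. The same bound holds for falling below its mean by $u$.

### A.1. Proof of Lemma 1

Let $Z$ be a sum of $r$ independent Laplace variables, and let $Y=Z^2/r$. Then $\mathbb EY=2$, $\mathbb EY^2=12+12/r$, and $\mathbb Ee^{wZ}=(1-w^2)^{-r}$ for $|w|<1$.

Chernoff's bound shows that $N=\min\{Y,|Z|\}$ satisfies $\mathbb P(N>u)\le2e^{-u/8}$. On the event $|Z|\le\tau r$, we have $\theta Y\le\theta\tau N\le N/32$ for large $d$. Since $\mathbb EY^6=O(1)$, Cauchy–Schwarz gives $\mathbb E[Y^3e^{\theta Y};|Z|\le\tau r]=O(1)$. Taylor's formula now yields
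$$\mathbb E\big[e^{\theta Y};|Z|\le\tau r\big]\le1+2\theta+(6+o(1))\theta^2 .$$
On the complementary event, since $\delta\tau=L^{1/8}$,
$$\mathbb E\big[e^{(1-\delta)|Z|};|Z|>\tau r\big]\le e^{-\delta\tau r/2}\,\mathbb Ee^{(1-\delta/2)|Z|}\le2(2/\delta)^re^{-\delta\tau r/2}\le e^{-r}.$$
The logarithm of the sum of these two bounds is at most $2\theta+(4+o(1))\theta^2+e^{-r}$. Multiplying over the coordinates gives
$$\mathbb E\exp\big(r\theta\|z^\flat\|^2+r(1-\delta)\|z^\sharp\|_1\big)\le2\exp\big(2d\theta+(4+o(1))d\theta^2\big).$$
Markov's inequality completes the proof. □

### A.2. Proof of Lemma 2

(a) A regular cluster has size $r\ge\sqrt d$, and there are at most $(2em/r)^r\le(2edL^8)^r$ signed clusters of such a size. Apply Lemma 1 with $B=L+9\ln L$. Use $\theta=0$ and all $\theta$ in a geometric grid of ratio $1+1/L$ in $[L^{-2},L^{-1/2}]$. The total failure probability is $o(1)$.

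Define $b=(1-\delta)\|z^\sharp\|_1/B$. The case $\theta=0$ gives $b\le1$. Moreover,
$$tL\le\max\{\tau,\|z^\sharp\|_1\}\le(b+o(1))L,\qquad \|z^\sharp\|^2\le tL\|z^\sharp\|_1=(1+o(1))tbL^2 .$$
For positive $\theta$ in the grid,
$$\|z^\flat\|^2\le2d/r+(4+o(1))\theta d/r+(1-b)B/\theta .$$
Take the grid point nearest to $w/L$, and use $2d/r=q/x$.

(b) The sum $Z$ of a fixed signed cluster of size $r$ has independent coordinates $\sqrt{2\Gamma_j}\,g_j$, where $\Gamma_j$ has the Gamma law of shape $r$ and scale 1. A Gamma variable $\Gamma$ of shape $n$ satisfies $\mathbb P(\sqrt\Gamma>\sqrt n+\sqrt u)\le e^{-u}$ (Laurent & Massart, 2000, Lemma 1).

Let $u\ge\max\{r,L\}$. With probability at least $1-2e^{-u}$,
$$\Big(\sum_j\Gamma_j\Big)^{1/2}\le\sqrt{rd}+\sqrt u,\qquad\max_j\sqrt{\Gamma_j}\le3\sqrt u .$$
Gaussian concentration then gives $\|Z\|\le\sqrt{2rd}+8u$ with probability at least $1-3e^{-u}$.

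Take $u=rB$ with $B=\ln(2em/r)+L=2L+\ln(2e/x)$. A union bound shows that whp every signed cluster has $\|z\|\le\sqrt{q/x}+8B$. If $x<L^{-8}$, then $\sqrt xB=O(L^{-3})$. Since $q=O(L^3)$, we obtain $x\|z\|^2\le q+o(1)$. □

### A.3. Proof of Lemma 3

The natural labels are independent and uniform, so whp every cluster has size $r=(1+O(d^{-1/3}))m/k$. Condition on the labels.

The signed points of a cluster are independent with common mean $\pm\mu e_j$. Their covariance is diagonal, with entries at most 2 and trace $2d-\mu^2$. The fourth moment of their norm is $O(d^2)$. Expanding $\|z\|^2$ gives
$$\mathbb E\|z\|^2=\mu^2+\frac{2d-\mu^2}{r},\qquad \mathrm{Var}\|z\|^2=O\Big(\frac{\mu^2}{r}+\frac d{r^2}+\frac{d^2}{r^3}\Big)=O(d^{-1/2}).$$
Consequently $\mathbb E\big|\|z\|-\sqrt{\mu^2+qk/d}\big|=O(d^{-1/4})$. By Markov's inequality, whp $\Phi=\sqrt{\mu^2+qk/d}+O(d^{-1/5})$. The square root is $O(L^{3/2})$, so squaring proves the claim. □

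### A.4. Proof of Lemma 4

We apply the second moment method to whole partitions, and then raise the resulting probability by concentration. The second step is the device of Frieze (1990). Related second moment calculations appear in Banks et al. (2018) and Gamarnik & Li (2018).

Put $r=m/k$ and write $s_{ij}=\sqrt{V_{ij}}g_{ij}$. Fix a large constant $K$, on which the error terms may depend. Call an entry *light* if $V_{ij}\le K$, and *heavy* otherwise. Let $V'_{ij}=V_{ij}\mathbf 1\{V_{ij}\le K\}$ and $v=\mathbb EV'_{ij}<2$.

**Step 1: candidate partitions.** If $t>0$, let $D=\lceil d^{1-t}\rceil$. The *list* of point $i$ consists of the coordinates of its $D$ largest heavy entries in absolute value. We call these entries *listed*. An *assignment* $\sigma$ puts each point $i$ in a cluster $\sigma_i$ from its list, with the sign of $s_{i\sigma_i}$.

If $t=0$, let $D=k$ and let every list be $[k]$. In this case no entries are listed and all signs are positive. In both cases there are $D^m$ assignments, and $\ln D=(1-t+o(1))L$.

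The following properties hold whp for all $i\ne i'$.

- We have $\sum_jV'_{ij}=vd(1+O(d^{-1/3}))$ and $\sum_jV'_{ij}V'_{i'j}=v^2d(1+o(1))$.
- Heavy entries have absolute value at most $4L$. The lists exist, and listed entries have absolute value at least $(t-o(1))L$.
- The unlisted heavy entries of $s_i$ have sum of squares $(2-v)d(1+O(d^{-c}))$.

These follow from Hoeffding and Chernoff bounds, after truncation at $4L$. For the second property, note that for fixed $\varepsilon\in(0,t)$ a point has about $d^{1-t+\varepsilon}\gg D$ heavy entries above $(t-\varepsilon)L$. For the third, the listed entries have sum of squares at most $16DL^2$.

Let $N_a$ be the signed sum of the listed parts of the points in cluster $a$, with coordinate $a$ deleted. For $t=0$, set $N_a=0$. Call $\sigma$ *admissible* if all cluster sizes are within $rd^{-1/3}$ of $r$ and $\sum_a\|N_a\|\le m$.

For random data and a uniformly random assignment, the labels are independent and uniform, so the size condition holds whp. Given the labels, the magnitudes and the signs $\epsilon_i$, the signs entering $N_a$ are independent and fair. The conditional mean of $\|N_a\|$ is thus at most $4L\sqrt{2rD}=o(r)$. It follows that whp at least half of the assignments are admissible.

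Condition on all $V_{ij}$, the magnitudes of the heavy entries and the signs of the listed entries, and assume the properties above. Admissibility is now determined. The light entries are independent Gaussians, and the unlisted heavy entries have independent fair signs.

**Step 2: the first moment.** For admissible $\sigma$, let $W_a(\sigma)$ be the signed sum of the light parts in cluster $a$. Define
$$H_a(\sigma)=\frac{\|W_a\|^2-\mathbb E\|W_a\|^2}{vr\sqrt{2d}},\qquad h=\sqrt{2r\ln D}.$$
Call $\sigma$ *good* if $H_a(\sigma)\ge h$ for every $a$. Let $X$ be the number of good admissible assignments.

For fixed $\sigma$, the $H_a$ are independent and have variance $1+o(1)$. For two admissible assignments, let $I_{aa'}=\{i:\sigma_i=a,\ \sigma'_i=a'\}$ and $\xi_{aa'}=|I_{aa'}|/(r+rd^{-1/3})$. The matrix $\xi$ has row and column sums at most one. We have
$$\mathrm{Cov}\big(H_a(\sigma),H_{a'}(\sigma')\big)=\frac{\sum_j\big(\sum_{i\in I_{aa'}}\epsilon_i\epsilon_i'V'_{ij}\big)^2}{v^2r^2d}\le(1+o(1))\xi_{aa'}^2+O(\xi_{aa'}/r).\tag{11}$$

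If $Q$ is a centered Gaussian quadratic form whose matrix has operator norm $o(1)$, diagonalization gives
$$\ln\mathbb Ee^Q=(1+o(1))\,\mathrm{Var}(Q)/2.\tag{12}$$
This applies to $Q=h\sum_a\beta_aH_a(\sigma)+h\sum_a\beta'_aH_a(\sigma')$ whenever the coefficients are bounded. Indeed, the clusters of one assignment use disjoint Gaussian variables, so the operator norm is $O(Kh/\sqrt d)=O(1/L)$.

In particular, $h^{-2}\ln\mathbb Ee^{\beta hH_a}\to\beta^2/2$ for every real $\beta$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) then gives $\mathbb P(H_a\ge h)=e^{-(1+o(1))h^2/2}$. This holds along every sequence of admissible clusters, and hence uniformly. Since $e^{kh^2/2}=D^m$,
$$\mathbb EX\ge e^{-o(mL)}.\tag{13}$$

**Step 3: the second moment.** Take coefficients $\beta_a,\beta_a'\in[0,1]$. By Markov's inequality, (11) and (12),
$$\mathbb P(\sigma,\sigma'\text{ good})\le\exp\big(-kh^2+h^2S/2+o(mL)\big),$$
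where
$$S=\sum_a(1-\beta_a)^2+\sum_a(1-\beta_a')^2+2\sum_{a,a'}\beta_a\beta'_{a'}\xi_{aa'}^2 .$$

The entries with $\xi_{aa'}>1/2$ form a matching. For each of them, set $\beta_a=\beta'_{a'}=1/(1+\xi_{aa'}^2)$. Set all other coefficients to one.

A matched entry $\xi$, together with its two square terms, contributes $2\xi^2/(1+\xi^2)\le\xi$ to $S$. Any other entry contributes at most $2\xi^2$. This is at most $\xi$, and it is at most $2\xi/L$ when $\xi\le1/L$.

Let $T$ be the total size of the sets $I_{aa'}$ with $\xi_{aa'}>1/L$. Then $S\le T/r+2k/L$, so
$$\mathbb P(\sigma,\sigma'\text{ good})\le D^{T-2m}e^{o(mL)}.$$

Given $\sigma$ and $T$, the assignment $\sigma'$ is determined by four pieces of data:

1. for each $a$, the at most $L$ labels $a'$ with $\xi_{aa'}>1/L$;
2. the set of $T$ points in the corresponding intersections;
3. one of at most $L$ labels for each of those points;
4. one of $D$ labels for each other point.

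There are at most $(k+1)^{kL}2^mL^mD^{m-T}=D^{m-T}e^{o(mL)}$ possibilities. Summing over $\sigma$ and $T$ gives $\mathbb EX^2\le e^{o(mL)}$. With (13),
$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-o(mL)}.$$

**Step 4: concentration.** A good assignment has $\|W_a\|\ge U$ for every $a$, where
$$U^2=vrd(1-Cd^{-1/3})+2vr\sqrt{dr\ln D}.$$
Let $f=\min_\sigma\sum_a(U-\|W_a(\sigma)\|)_+$, with the minimum taken over admissible assignments. By the triangle inequality and Cauchy–Schwarz, $f$ is a $\sqrt{Km}$-Lipschitz function of the light variables $g_{ij}$. Hence
$$e^{-o(mL)}\le\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/(2Km)}.$$
Thus $\mathbb Ef=o(m\sqrt L)$, and $f=o(m\sqrt L)$ whp. Condition also on the light entries, and fix a minimizing assignment.

**Step 5: restoring the heavy entries.** The signed sum of cluster $a$ is $u_a+N_a+R_a$. Here $R_a$ collects the unlisted heavy entries, and $u_a$ is $W_a$ plus the listed contribution in coordinate $a$. For $t=0$, we simply have $u_a=W_a$.

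When $t>0$, coordinate $a$ is heavy for every point of the cluster, so $W_a$ vanishes there. In both cases, therefore,
$$\|u_a\|^2\ge\|W_a\|^2+(1-o(1))t^2r^2L^2 .$$

The signs in $R_a$ have not been used. Its coordinates are independent Rademacher sums, each of variance $O(rL^2)$. Their total variance is $\rho_a=(2-v)rd(1+O(d^{-c}))$. So $\|u_a+R_a\|^2$ has mean $\|u_a\|^2+\rho_a$ and variance $O(\|u_a\|^2rL^2+dr^2L^4)$. It follows that
$$\mathbb E\Big|\|u_a+R_a\|-\sqrt{\|u_a\|^2+\rho_a}\Big|=O(\sqrt rL^2)=o(r).$$

Sum over $a$ and apply Markov's inequality. Use $\sum_a\|N_a\|\le m$, the bound on $f$, and the fact that $w\mapsto\sqrt{w^2+\gamma}$ is increasing and 1-Lipschitz for $w,\gamma\ge0$. After division by $m=kr$, we find that whp
$$\Phi\ge\left(\frac{2d}{r}+\Big(t^2+2v\sqrt{\frac{1-t}{y}}-o(1)\Big)L^2\right)^{1/2}-o(\sqrt L).$$
The square root is $O(L^{3/2})$, so squaring introduces an error of $o(L^2)$. Finally, $v\to2$ as $K\to\infty$, which proves the lemma. □

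### A.5. Proof of Proposition 1

For a unit vector $u$, let $\phi(u)=\mathbb E|\langle u,s\rangle|$ and $\gamma=\sum_{j<l}u_j^2u_l^2$. Then $(1-\|u\|_\infty^2)/2\le\gamma\le1/2$.

The characteristic function of $\langle u,s\rangle$ is $\prod_j(1+u_j^2\omega^2)^{-1}\le(1+\omega^2+\gamma\omega^4)^{-1}$. The formula $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos\omega Y)\,\omega^{-2}d\omega$ therefore gives
$$\phi(u)-\phi(e_1)\ge\frac{2\gamma}\pi\int_0^\infty\frac{\omega^2\,d\omega}{(1+\omega^2)^3}\ge c(1-\|u\|_\infty^2).$$

Let $\zeta=\sup_{\|u\|=1}\big|\frac1m\sum_i|\langle u,s_i\rangle|-\phi(u)\big|$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\zeta\le\frac4m\,\mathbb E\Big\|\sum_i\epsilon_is_i\Big\|\le4\sqrt{2d/m},$$
where the $\epsilon_i$ are independent fair signs. Comparing $W$ with the identity matrix yields $c(1-\mathrm{acc})\le2\zeta$.

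Since $W$ is orthogonal, its rows with $\|u\|_\infty^2>1/2$ have distinct leading coordinates. So $\mathrm{acc}\to1$ implies recovery. □
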